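\documentclass{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ramp}{\mathrm{ramp}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Mistake Bounds for Precision at the Top under Weak Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online maximization of Precision@k (prec@k), a learner selects $k$ points from each batch and pays for every irrelevant point it selects. Kar, Narasimhan and Jain proved a perceptron mistake bound for this problem in terms of a convex surrogate that averages over the relevant points. Their bound can be vacuous even when a linear model ranks $k$ relevant points above all irrelevant ones with a large margin. This \emph{weak margin} condition is captured by their tighter, non-convex ramp surrogate, for which they gave no algorithm.

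We prove a mistake bound of the same form for the ramp surrogate. If points have norm at most $R$ and batches have at most $n$ relevant points, our randomized learner makes at most $\big(C\|w\|R\sqrt{k\ln(en/k)}+\sqrt{L^\ramp_T(w)}\big)^2$ expected mistakes, simultaneously for all models $w$. Here $L^\ramp_T$ is the cumulative ramp loss and $C$ is an absolute constant. The bound has no other dependence on the horizon, the dimension or the batch length. A matching lower bound shows that the minimax number of mistakes under a weak margin $\gamma$ is $\Theta(k\ln(en/k)R^2/\gamma^2)$. The learner is not computationally efficient, and an efficient one would learn DNF formulas.
\end{abstract}

\section{Introduction}
A search engine shows one page of results, a tagging system proposes a few labels, and a fraud analyst reviews only the most suspicious transactions. Such systems are judged by prec@k, that is, by how many of the $k$ items they put forward are relevant. To do well they need not recognize every relevant item. Recognizing $k$ of them is enough.

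Kar, Narasimhan and Jain \cite{KNJ} formalized this with the weak $(k,\gamma)$-margin condition and an associated surrogate $\ell^\ramp$. Their main mistake bound, however, concerns a convex relaxation $\ell^\avg\ge\ell^\ramp$. It states that on points of norm at most $R$, the cumulative prec@k loss of their \textsc{Perceptron@k-avg} algorithm satisfies \cite[Theorem 7]{KNJ}
\begin{equation}\label{eq:knj}
\Delta^C_T\le\Big(\|w\|R\sqrt{4k}+\sqrt{L^\avg_T(w)}\Big)^2\qquad\text{for all }w,
\end{equation}
where $L^\avg_T$ is the sum of $\ell^\avg$ over $T$ batches. The relaxation charges for low scoring relevant points, which prec@k ignores. As a result, $L^\avg_T(w)$ can be at least $kT$ for every $w$ on a stream where some model has zero ramp loss. In this paper we determine what it costs to remove the relaxation.

\subsection{Our Contributions}
\textbf{A mistake bound for the ramp surrogate}: Theorem~\ref{thm:main} replaces $L^\avg_T$ in \eqref{eq:knj} by $L^\ramp_T$, still with leading constant one. In exchange, $4k$ becomes $O(k\ln(en/k))$, where $n$ bounds the number of relevant points in a batch. The algorithm is not told $R$, $n$, $T$ or $\|w\|$.

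\textbf{The minimax rate under weak margins}: we show that $\Theta(k\ln(en/k)R^2/\gamma^2)$ expected mistakes are necessary and sufficient. So the logarithm in our bound cannot be reduced for any $k$ and $n$. For known $R/\gamma$ we also give a simple optimal algorithm, which runs in polynomial time when $R/\gamma$ is constant.

\textbf{The price of the improvement}: unlike \textsc{Perceptron@k-avg}, our main algorithm is randomized, combines many linear models, and is inefficient. Its constant is large and we have not optimized it. We prove that randomization is necessary, and observe that a standard hardness assumption rules out polynomial time.

\textbf{Paper Organization}: Section~\ref{sec:form} fixes the model and Section~\ref{sec:ramp} describes the structure of the ramp surrogate. Section~\ref{sec:alg} gives the algorithms and their guarantees. Sections~\ref{sec:lower} and~\ref{sec:gen} give lower bounds and a generalization bound. The main proofs are in the appendices.

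\subsection{Related Work}
Direct optimization of prec@k goes back to Joachims \cite{Joachims}. The closest work to ours is \cite{KNJ}, from which we take the surrogates and the margin condition. Perceptrons for other ranking losses appear in \cite{CT,JNT}, and i.i.d.\ generalization bounds for structured ramp losses in \cite{MK}. For $k=1$, the ramp surrogate is the max prediction hinge loss of partial label learning. Bhattacharjee and Manwani \cite{BM} prove mistake bounds for its averaged relaxation and leave the analysis of the loss itself open. Raman et al.\ \cite{RST} separate deterministic from randomized learners under set-valued feedback. We know of no earlier perceptron-type bound for prec@k under the weak margin or the ramp surrogate.

Our techniques have several ancestors. Weighted majority \cite{LW} over copies of a learner that guess missing information is used in \cite{AL,BPS,HMRST}, and for margin bounds on sign networks in \cite{DMM}. Alon et al.\ \cite{Alon} remove logarithms of the horizon by chaining fractional covers. Ashkezari and Ben-David \cite{AB} extend this to covers with one-sided error, and our Lemma~\ref{lem:cover} is a cover of that kind. Our aggregation rule combines algorithmic chaining \cite{GG}, multilevel entropic regularization \cite{AA} and second-order corrections \cite{CMS}. Spending the gap between a surrogate and the mistake indicator is an idea used in \cite{vdH}.

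Two further ingredients are needed here. A cascade of perceptrons with shrinking blocks gives $\ln(en/k)$ in place of $\ln n$. A chain that varies both the accuracy and the margin of these cascades gives leading constant one on the non-convex loss without extra logarithms.

\section{Problem Formulation and Notation}\label{sec:form}
In round $t$ the learner sees a batch of $b$ points $x^1_t,\dots,x^b_t$ of norm at most $R$ in a Hilbert space, and selects $k$ of them. It then sees the set $P_t\subseteq[b]$ of positives, where $k\le|P_t|\le n$. The other points are negatives, and each selected negative is a mistake. The stream is an arbitrary fixed sequence, and $\Delta^C_T$ is the expected number of mistakes in $T$ rounds. Ties in scores are broken by index. We write $[x]_+=\max\{x,0\}$ and $\Lambda=\ln(en/k)\ge1$. The symbol $\lesssim$ hides an absolute constant.

Given a batch with positives $P$ and a model $w$, let $s_i=\ip{w}{x^i}$. The two surrogates of \cite{KNJ} can be written as
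\begin{align*}
\ell^\ramp(w)&=\max_{|A|=k}\Big\{|A\setminus P|+\sum_{i\in A}s_i\Big\}-\max_{S\subseteq P,\,|S|=k}\ \sum_{i\in S}s_i,\\
\ell^\avg(w)&=\max_{|A|=k}\ \sum_{i\in A\setminus P}\big(1+s_i-\bar s(P\setminus A)\big),
\end{align*}
where $\bar s$ is the mean score of a set. Their sums over $T$ rounds are $L^\ramp_T(w)$ and $L^\avg_T(w)$.

\begin{defn}[Weak $(k,\gamma)$-margin \cite{KNJ}]
A stream has weak $(k,\gamma)$-margin if there is a unit vector $w^*$ such that every batch has $k$ positives whose scores under $w^*$ exceed those of all its negatives by at least $\gamma$.
\end{defn}
On such a stream $L^\ramp_T(w^*/\gamma)=0$.

\section{The Structure of the Ramp Surrogate}\label{sec:ramp}
We first show what convexity loses. Take a batch on the real line with $k$ negatives at $0$, listed first, $k$ positives at $1$ and $k$ positives at $-1$. The models $w=\pm1$ have zero ramp loss. Taking $A$ to be the negatives shows that $\ell^\avg(w)\ge k$ for all $w$. If the batch is repeated, \textsc{Perceptron@k-avg} stays at $0$ and makes $kT$ mistakes. In fact no convex upper bound on the prec@k loss vanishes at both $1$ and $-1$, since it is at least $k$ at $0$.

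We therefore work with the ramp surrogate directly, one margin at a time. Sort the scores of the positives as $s^+_1\ge s^+_2\ge\cdots$ and those of the negatives as $s^-_1\ge s^-_2\ge\cdots$. Let $k'=\min\{k,b-|P|\}$. Define the \emph{gaps} and the number of violations at margin $u>0$ by
\[
\mu_j=s^+_{k+1-j}-s^-_j\quad(1\le j\le k'),\qquad r(u)=|\{j:\mu_j<u\}|.
\]

\begin{clm}\label{clm:ramp}
We have $\ell^\ramp(w)=\sum_{j\le k'}[1-\mu_j]_+$. Moreover, for each $u>0$ there are a set $W$ of $k-r(u)$ positives and a set $Z$ of $r(u)$ negatives such that every point of $W$ outscores every negative outside $Z$ by at least $u$.
\end{clm}

A perceptron update on a point of $W$ and a negative outside $Z$ makes progress towards $w$. The labels do not reveal $W$ or $Z$, so our perceptrons will guess such pairs.

\section{Perceptron Algorithms for the Ramp Surrogate}\label{sec:alg}
The main algorithm has three layers. The first guesses updates, the second aggregates the guesses, and the third tunes the one remaining parameter.

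\subsection{A Cascade of Guessing Perceptrons}
A good pair is easy to guess while many points of $W$ are unselected, and hard to guess when filling the last few positions. We therefore give the later positions their own perceptrons. Let
\[
\rho_i=\lfloor2^{-i}k\rfloor,\qquad k_i=\rho_{i-1}-\rho_i\le2^{1-i}k,\qquad I=1+\lfloor\log_2k\rfloor,
\]
so that $k_1+\dots+k_I=k$.

\paragraph{Algorithm 1: \textsc{Cascade}$(\beta)$.} Here $1/\beta\ge2k$ is an integer. The algorithm is given a \emph{seed} in $[1/\beta]\times[b!]$ for every round and every $i\in[I]$. It starts with $v_1=\dots=v_I=0$ and does the following in round $t$.
\begin{enumerate}
\item For $i=1,\dots,I$, \emph{block} $i$ selects the $k_i$ points scored highest by $v_i$ among those not yet selected.
\item After seeing the labels, let $a_{t,i}$ be the number of negatives in block $i$. Let $F_{t,i}$ be the set of positives outside blocks $1,\dots,i$. It is nonempty if $a_{t,i}>0$.
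\item For each $i$, read the seed $(c,c')$. If $c\le a_{t,i}$, set $v_i\leftarrow v_i+x^+-x^-$. Here $x^-$ is the $c$-th negative in block $i$, and $x^+$ is element number $1+(c'\bmod|F_{t,i}|)$ of $F_{t,i}$.
\end{enumerate}
Let $\Pi$ be the uniform distribution on seeds. Under $\Pi$, each eligible pair is used with probability $\beta/|F_{t,i}|$. Note that the behavior of blocks $1,\dots,i$ depends only on the seeds of those blocks.

\subsection{Chaining the Cascades}
Fix $\epsilon=2^{-J}$ with $J\ge0$ an integer. We use one cascade, with its own seeds, for each \emph{level} $j\in\{-J,\dots,J\}$. Set
\[
z_j=J-|j|,\qquad \theta_j=\frac{2^{-|j|}}{\sum_{j'}2^{-|j'|}},\qquad\Theta_j=\sum_{j'\ge j}\theta_{j'},\qquad\frac1{\beta_j}=2k\,4^{J-[j]_+}.
\]
Level $j$ runs \textsc{Cascade}$(\beta_j)$. Let $a_{t,j,i}$ be the loss of its block $i$ and $\ell_{t,j}=\sum_ia_{t,j,i}$. Its \emph{head} consists of the blocks $i\le2z_j$, and $h_{t,j}$ is their total loss. The head of level $-J$ is empty, so summation by parts gives
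\begin{equation}\label{eq:decomp}
\sum_j\theta_j\ell_{t,j}=\sum_{j>-J}\Theta_j(h_{t,j}-h_{t,j-1})+\sum_j\sum_{2z_j<i\le I}\theta_ja_{t,j,i}=:\sum_\tau c_\tau d_{t,\tau}.
\end{equation}
The terms $\tau$ are listed below, each with a scale $\lambda_\tau$ and the seeds on which $d_{t,\tau}$ depends.
\begin{center}
\begin{tabular}{lllll}
term $\tau$&$c_\tau$&$d_{t,\tau}$&$\lambda_\tau$&seeds\\\hline
link $j$&$\Theta_j$&$h_{t,j}-h_{t,j-1}$&$45k\,2^{[-j]_+}$&heads of levels $j-1$ and $j$\\
tail $(j,i)$&$\theta_j$&$a_{t,j,i}$&$k\,2^{2z_j-i+2}$&blocks $1,\dots,i$ of level $j$
\end{tabular}
\end{center}
In both cases $|d_{t,\tau}|\le\lambda_\tau/2$. For a distribution $Q$ on the seeds of all levels, let $Q_\tau$ be its marginal on the seeds of term $\tau$, and define the convex function
\begin{equation}\label{eq:G}
G_t(Q)=\sum_\tau c_\tau\Big(\E_Q\sum_{t'\le t}\big(d_{t',\tau}+d_{t',\tau}^2/\lambda_\tau\big)+\lambda_\tau\KL(Q_\tau\|\Pi_\tau)\Big).
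\end{equation}

\paragraph{Algorithm 2: \textsc{Chain}$(\epsilon)$.} In round $t$, take a minimizer $p_t$ of $G_{t-1}$. Draw seeds from $p_t$ and, independently, a level $j$ from $\theta$. Select what level $j$ would select in round $t$ with those seeds.

\medskip
The horizon is not needed. It suffices to minimize over the seeds of rounds before $t$ and to let later seeds be independent and uniform, since marginalization cannot increase relative entropy.

\subsection{The Mistake Bound}
\paragraph{Algorithm 3: \textsc{Perceptron@k-ramp}.} Proceed in epochs $J=0,1,\dots$ In epoch $J$, let $\eta=2^{-J}$.
\begin{enumerate}
\item Start fresh copies of \textsc{Chain}$(2^\nu\eta)$ with weights $2^{-\nu-2}$, for $\nu=0,\dots,J$. Also start a fresh copy of \textsc{Perceptron@k-avg} with weight $1/2$.
\item In each round follow a copy drawn in proportion to its weight. Then multiply the weight of each copy by $\exp(-\eta x/k)$, where $x$ is its expected loss in that round.
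\item End the epoch once the learner's expected loss within it reaches $4^Jk$.
\end{enumerate}
All these expected losses are functions of the observed stream, so the weights and epochs are not random.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. On any stream with points of norm at most $R$ and between $k$ and $n$ positives per batch, Algorithm 3 satisfies, for all $T$ and $w$,
\[
\Delta^C_T\le\Big(C\|w\|R\sqrt{k\ln(en/k)}+\sqrt{L^\ramp_T(w)}\Big)^2.
\]
It also satisfies $\Delta^C_T\le\big(C\|w\|R\sqrt k+\sqrt{L^\avg_T(w)}\big)^2$ whenever $\|w\|R\ge1/2$.
\end{thm}
The second statement retains \eqref{eq:knj} up to the constant. It excludes only models too short to separate any two points by a unit margin.

\begin{cor}\label{cor:weak}
Under the weak $(k,\gamma)$-margin, Algorithm 3 has $\Delta^C_T\le C^2k\ln(en/k)R^2/\gamma^2$.
\end{cor}

\subsection{A Simpler Algorithm for a Known Margin}
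When a weak margin is known to hold, chaining is unnecessary.

\paragraph{Algorithm 4: \textsc{Perceptron@k-weak}.} Let $N=\lfloor4R^2/\gamma^2\rfloor$. Each position $j\in[k]$ keeps a pool of models, initially the model $0$ with weight $1$ and depth $0$.
\begin{enumerate}
\item For $j=1,\dots,k$, every model in pool $j$ proposes its highest scoring point among those still available. Select the proposal of a model drawn in proportion to its weight.
\item After seeing the labels, remove from each pool $j$ every model $v$ that proposed a negative $x^-$. If its depth is below $N$, insert a child $v+x^+-x^-$ for each positive $x^+$ that was available to position $j$. The children have depth one larger and share half the weight of $v$ equally.
\end{enumerate}

\begin{thm}\label{thm:simple}
Under the weak $(k,\gamma)$-margin, Algorithm 4 stores at most $kn^N$ models and satisfies
\[
\Delta^C_T\le\frac{8R^2}{\gamma^2}\Big(k\ln2+\ln\binom nk\Big).
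\]
\end{thm}

\section{Lower Bounds}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $k\le n$, $b\ge2n$ and $0<\gamma\le R$, and let the dimension be at least $2nR^2/(k\gamma^2)$. For every learner there is a stream with weak $(k,\gamma)$-margin on which
\[
\Delta^C_T\ge\frac{k\ln(en/k)R^2}{8\gamma^2}.
\]
For every deterministic learner there is such a stream on which $\Delta^C_T\ge\lfloor n/k\rfloor\lfloor R^2/\gamma^2\rfloor$.
\end{thm}
Thus Corollary~\ref{cor:weak} and Theorem~\ref{thm:simple} are optimal up to constants, and no deterministic learner matches them as $n/k$ grows. The coefficient $\sqrt{k\ln(en/k)}$ in Theorem~\ref{thm:main} is also optimal for a bound of that form. The hard streams have zero ramp loss, so we do not claim that the logarithm is needed in the cross term when $L^\ramp_T$ is large.

There is also a simple obstacle to efficiency.
\begin{clm}\label{clm:hard}
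Suppose that for $k=1$ a learner has time per round and expected mistakes polynomial in the batch's bit length and $R/\gamma$, on all streams with weak $(1,\gamma)$-margin. Then DNF formulas are PAC learnable in polynomial time.
\end{clm}
Daniely and Shalev-Shwartz \cite{DS} show that DNF formulas are not learnable in polynomial time, assuming that for some $g(K)\to\infty$ it is hard to refute random $K$-SAT formulas with $d$ variables and $d^{g(K)}$ clauses.

\section{Generalization Bounds}\label{sec:gen}
In ranking and multi-label problems a batch is a query, and queries are often modeled as independent. The \emph{risk} of a selection rule is its expected number of mistakes on a fresh batch.
\begin{cor}
If the labeled batches are i.i.d., then for every $w$ the expected average risk of the first $T$ rules used by Algorithm 3 is at most
\[
\Big(\sqrt{\E\,\ell^\ramp(w)}+C\|w\|R\sqrt{k\ln(en/k)/T}\Big)^2.
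\]
\end{cor}
Indeed, the rule of round $t$ is independent of batch $t$, so the expected average risk equals $\E\Delta^C_T/T$. The bound of Theorem~\ref{thm:main} is concave in $L^\ramp_T(w)$, and Jensen's inequality gives the result.

\appendix

\section{Proof of Claim~\ref{clm:ramp}}
The best set $A$ with exactly $r\le k'$ negatives consists of the top $r$ negatives and the top $k-r$ positives. Hence $\ell^\ramp(w)=\max_{0\le r\le k'}\sum_{j\le r}(1-\mu_j)$. The gaps are nondecreasing in $j$, which gives the formula.

Now let $r=r(u)$, let $W$ be the top $k-r$ positives and let $Z$ be the top $r$ negatives. If $r<k'$, then $s^+_{k-r}-s^-_{r+1}=\mu_{r+1}\ge u$, as required. If $r=k'$, then either $W$ is empty or $Z$ contains all negatives.\qed

\section{Proofs from Section~\ref{sec:alg}}
We use Novikoff's argument \cite{Nov} in the following form.
\begin{lem}\label{lem:nov}
Suppose that $v$ starts at $0$ and each update adds a vector $x^+-x^-$ with $\ip{v}{x^+-x^-}\le0$ and $\ip{w}{x^+-x^-}\ge u>0$. Then there are at most $4\|w\|^2R^2/u^2$ updates.
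\end{lem}
\begin{proof}
After $m$ updates, $mu\le\ip{w}{v}\le\|w\|\sqrt{4R^2m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the stream, $T$ and $w$. Write $B=\|w\|R$ and $L=L^\ramp_T(w)$, and let $r_t(u)$ be the number of violations of $w$ in round $t$. We rely on two lemmas, proved in Appendices~\ref{app:cover} and~\ref{app:ftrl}. The first finds a distribution on seeds under which a cascade does nearly as well as $w$. The second shows that \textsc{Chain} competes with every distribution on seeds.

\begin{lem}\label{lem:cover}
Let $u>0$, let $m\ge0$ be an integer, and put $N=4B^2/u^2$. Let $\ell_t$ be the loss of \textsc{Cascade}$(\beta)$ in round $t$. There is a distribution $Q$ on its seeds such that
\begin{align}
\E_Q\sum_t[\ell_t-r_t(u)]_+&\le2^{-m}\Big(\sum_tr_t(u)+\frac N\beta\Big)+Nk,\label{eq:deficit}\\
\KL(Q_{\le i}\|\Pi_{\le i})&\le4i(m+i)N\Lambda+2\beta\,\E_Q\sum_t\ell_t\qquad(1\le i\le I).\label{eq:kl}
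\end{align}
The subscript $\le i$ denotes the marginal on the seeds of blocks $1,\dots,i$.
\end{lem}

\begin{lem}\label{lem:ftrl}
The expected loss of \textsc{Chain}$(\epsilon)$ over $T$ rounds is at most $G_T(Q)$ for every $Q$.
\end{lem}

Together they give a bound for fixed $\epsilon$.

\begin{lem}\label{lem:chain}
The expected loss of \textsc{Chain}$(\epsilon)$ is at most $L+C_1(\epsilon L+k\Lambda B^2/\epsilon)$, where $C_1$ is an absolute constant.
\end{lem}
\begin{proof}
Let $M=L+k\Lambda B^2/\epsilon^2$. By Lemma~\ref{lem:ftrl}, it suffices to find $Q$ with $G_T(Q)\le L+O(\epsilon M)$. We will use that each value of $z_j$ occurs at most twice, and that
\[
2^{-|j|}/3\le\theta_j\le2^{-|j|}=\epsilon2^{z_j}.
\]

\textbf{Step 1} (the distribution $Q$): for $j\ge-J-1$ put $u_j=2^{-[j]_+}/12$ and $r_{t,j}=r_t(u_j)$. Then $r_{t,j}\le r_{t,j-1}$. Since $u_j\le1/12$, Claim~\ref{clm:ramp} gives $\sum_tr_{t,j}\le2L$.

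Apply Lemma~\ref{lem:cover} to level $j$ with $u=u_j$ and $m=2z_j$, and let $Q$ be the product of the resulting distributions. Here $N_j=576B^24^{[j]_+}$, so
\[
N_j/\beta_j=1152\,kB^2/\epsilon^2,\qquad N_jk\le576\cdot4^{-z_j}kB^2/\epsilon^2.
\]
Thus \eqref{eq:deficit} gives
\begin{equation}\label{eq:DE}
\E_Q\sum_t[\ell_{t,j}-r_{t,j}]_+\lesssim4^{-z_j}M,\qquad\text{and hence}\qquad\E_Q\sum_t\ell_{t,j}\lesssim M.
\end{equation}
Let $K_{j,i}$ be the relative entropy of the seeds of blocks $1,\dots,i$ of level $j$. Since $N_j\Lambda\lesssim\beta_jM$, \eqref{eq:kl} gives
\begin{equation}\label{eq:K}
K_{j,i}\lesssim(z_j+i)^2\beta_jM.
\end{equation}

\textbf{Step 2} (the entropy terms): we have $\Theta_j\le2\theta_j$ for $j\ge0$, and $\Theta_j\le1$ always. So link $j$ satisfies
\begin{equation}\label{eq:link}
c_\tau\lambda_\tau\le90k\,2^{-j},\qquad c_\tau/\lambda_\tau\le\theta_j/(15k).
\end{equation}
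Because $Q$ is a product over levels, the relative entropy of a link is the sum of those of its two heads. The head of level $j$ therefore has total coefficient at most $135k2^{-j}$, and by \eqref{eq:K} its relative entropy is $O(z_j^2\beta_jM)$. As $\theta_j\le2^{-j}$, the tail terms of level $j$ contribute
\[
\sum_{2z_j<i\le I}\theta_jk\,2^{2z_j-i+2}K_{j,i}\lesssim k2^{-j}(z_j+1)^2\beta_jM.
\]
The choice of $\beta_j$ gives $k2^{-j}\beta_j=\epsilon2^{-z_j}/2$. Therefore
\begin{equation}\label{eq:entropy}
\sum_\tau c_\tau\lambda_\tau\KL(Q_\tau\|\Pi_\tau)\lesssim\epsilon M\sum_j(z_j+1)^22^{-z_j}\lesssim\epsilon M.
\end{equation}

\textbf{Step 3} (the loss terms): fix a round and the seeds, and drop the index $t$. We have $0\le\ell_j-h_j\le\rho_{2z_j}\le4^{-z_j}k$, so $(\ell_j-h_j)^2\le k4^{-z_j}\ell_j$. Write
\[
h_j-h_{j-1}=(h_j-\ell_j)+(\ell_j-r_j)+(r_j-r_{j-1})+(r_{j-1}-\ell_{j-1})+(\ell_{j-1}-h_{j-1}).
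\]
Each summand has absolute value at most $k$. With $V_j=|\ell_j-r_j|+4^{-z_j}\ell_j$, the Cauchy--Schwarz inequality gives
\[
(h_j-h_{j-1})^2\le5k\,(V_j+V_{j-1}+r_{j-1}-r_j).
\]
By \eqref{eq:link} and $\theta_j\le2\theta_{j-1}$,
\[
\sum_{\text{links}}c_\tau d_\tau^2/\lambda_\tau\le\frac13\sum_{j>-J}\theta_j(V_j+V_{j-1}+r_{j-1}-r_j)\le\sum_j\theta_j(V_j+r_{j-1}-r_j).
\]
For a tail term, $a_{j,i}\le2^{1-i}k$ gives $a_{j,i}^2/\lambda_\tau\le4^{-z_j}a_{j,i}$. Now add \eqref{eq:decomp} and use $(\ell_j-r_j)+|\ell_j-r_j|=2[\ell_j-r_j]_+$. We obtain
\begin{equation}\label{eq:round}
\sum_\tau c_\tau\big(d_\tau+d_\tau^2/\lambda_\tau\big)\le\sum_j\theta_jr_{j-1}+2\sum_j\theta_j\big([\ell_j-r_j]_++4^{-z_j}\ell_j\big).
\end{equation}
By \eqref{eq:DE}, the last sum has expected total over all rounds at most $O(M)\sum_j\theta_j4^{-z_j}\lesssim\epsilon M$.

\textbf{Step 4} (comparison with the ramp loss): we show that in each round
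\begin{equation}\label{eq:layer}
\sum_j\theta_jr_{j-1}\le(1+\epsilon)\,\ell^\ramp(w).
\end{equation}
By Claim~\ref{clm:ramp}, it suffices to show that $\phi(\mu):=\sum_j\theta_j\mathbf 1\{\mu<u_{j-1}\}\le(1+\epsilon)[1-\mu]_+$ for every real $\mu$.

If $\mu\ge1/12$, then $\phi(\mu)=0$. If $\mu<\epsilon/6$, then $\phi(\mu)\le1\le(1+\epsilon)(1-\mu)$. Otherwise $\epsilon/6\le\mu<1/12$, so $u_j\le\mu<u_{j-1}$ for some $1\le j\le J-1$. The term with index $j+1$ is then absent from $\phi(\mu)$, and
\[
\phi(\mu)\le1-\theta_{j+1}\le1-2^{-j}/6=1-u_{j-1}\le1-\mu.
\]
This proves \eqref{eq:layer}. Combining \eqref{eq:entropy}, \eqref{eq:round} and \eqref{eq:layer} gives $G_T(Q)\le L+O(\epsilon M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider epoch $J$, possibly unfinished, and put $S=2^Jk=k/\eta$. The learner's expected loss $H$ in the epoch is at most $4^Jk+k\le2\cdot4^Jk$.

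Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, a round with expected loss $y$ multiplies the total weight by at most $\exp(-(1-\eta/2)y/S)$. The initial total weight is at most $1$. So for a copy with initial weight $\pi$ and expected loss $H'$ in the epoch, $(1-\eta/2)H\le H'+S\ln(1/\pi)$. As $\eta H/2\le S$,
\begin{equation}\label{eq:hedge}
H\le H'+S\big(1+\ln(1/\pi)\big).
\end{equation}

\textbf{Case 1} ($B\ge1/2$): let $\kappa=B\sqrt\Lambda\ge1/2$, and let $L'$ be the ramp loss of $w$ in the epoch. We claim that
\begin{equation}\label{eq:epoch}
H\le L'+O(\kappa S).
\end{equation}
If $L'\ge2\cdot4^Jk$ or $\kappa>2^J$, this follows from $H\le2\cdot4^Jk$. Otherwise let $\nu\ge0$ be the least integer with $2^\nu\ge\kappa$. Then $\nu\le J$ and $2^\nu\le2\kappa$. Lemma~\ref{lem:chain} with $\epsilon=2^\nu\eta$ gives $H'\le L'+5C_1\kappa S$. Also $1+\ln(1/\pi)\le\nu+3\le6\kappa$. Now \eqref{eq:hedge} proves \eqref{eq:epoch}.

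Sum \eqref{eq:epoch} over the epochs. If the last epoch has index $J\ge1$, then $\Delta^C_T\ge4^{J-1}k$, so the values of $S$ sum to at most $2^{J+1}k\le4\sqrt{k\Delta^C_T}$. If it has index $0$, then $\Delta^C_T\le2k$, so $\Delta^C_T\le3\kappa\sqrt{k\Delta^C_T}$. In both cases
\begin{equation}\label{eq:self}
\Delta^C_T\le L+CB\sqrt{k\Lambda\,\Delta^C_T}.
\end{equation}

\textbf{Case 2} ($B<1/2$): a round has at most $k'$ mistakes, so $\Delta^C_T\le L^\ramp_T(0)$. This proves \eqref{eq:self} for $B=0$. For $B>0$ let $w'=w/(2B)$. All gaps of $w'$ are at most $2\|w'\|R=1$, so Claim~\ref{clm:ramp} gives
\[
L=(1-2B)L^\ramp_T(0)+2B\,L^\ramp_T(w').
\]
Combine $\Delta^C_T\le L^\ramp_T(0)$ and \eqref{eq:self} for $w'$ with weights $1-2B$ and $2B$. The result is \eqref{eq:self} for $w$.

Solving the quadratic inequality \eqref{eq:self} gives $\sqrt{\Delta^C_T}\le CB\sqrt{k\Lambda}+\sqrt L$, which is the first statement.

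For the second statement, repeat Case 1 with $\kappa=B$, with the avg loss as $L'$, and with the copy of \textsc{Perceptron@k-avg}. When $L'<2\cdot4^Jk$ and $B\le2^J$, the bound \eqref{eq:knj} gives $H'\le L'+4B\sqrt{kL'}+4B^2k\le L'+10BS$. So \eqref{eq:epoch} holds, and the summation over epochs is unchanged.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
We define $Q$ one round at a time. Condition on the seeds of the rounds before $t$, which determine the selection in round $t$, and drop the index $t$. Let $r=r_t(u)$ and take $W$ and $Z$ from Claim~\ref{clm:ramp}. Let $g_i$ be the number of negatives in block $i$ that lie outside $Z$, and put
\[
f_i=|W\cap F_i|,\qquad\delta_i=\min\{f_i,g_i\}.
\]
Then
\begin{equation}\label{eq:delta}
\ell\le r+\sum_i\delta_i.
\end{equation}
Indeed, if $\delta_i=f_i$ for some $i$, then the selection contains at least $k-r-\delta_i$ points of $W$. Otherwise $\delta_i=g_i$ for all $i$, and $\ell\le|Z|+\sum_ig_i$.

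\textbf{The distribution}: put $\alpha_i=2^{-m-i}$ and
\[
q_i=\begin{cases}\min\{1,\beta\delta_i/\alpha_i\}&\text{if }\delta_i>\alpha_ir,\\0&\text{otherwise.}\end{cases}
\]
Call a seed of block $i$ \emph{good} if it causes an update with $x^+\in W$ and $x^-\notin Z$, and \emph{idle} if it causes no update. Under $\Pi$ these events have probabilities $\beta f_ig_i/|F_i|$ (zero if $F_i$ is empty) and $1-\beta a_i\ge1/2$. Under $Q$, the seeds of the round are conditionally independent. The seed of block $i$ is a uniform good seed with probability $q_i$, and a uniform idle seed otherwise.

In a good update, block $i$ preferred $x^-$ to the available point $x^+$, so $\ip{v_i}{x^+-x^-}\le0$. Also $\ip{w}{x^+-x^-}\ge u$ by Claim~\ref{clm:ramp}. By Lemma~\ref{lem:nov}, block $i$ makes at most $N$ updates under $Q$. Hence
\begin{equation}\label{eq:q}
\E_Q\sum_tq_{t,i}\le N.
\end{equation}

\textbf{The excess loss}: since $\delta_i\le k_i$, in all cases $\delta_i\le\alpha_ir+(k_i+\alpha_i/\beta)q_i$. Sum this over rounds and blocks. Using \eqref{eq:delta}, \eqref{eq:q}, $\sum_i\alpha_i\le2^{-m}$ and $\sum_ik_i=k$ gives \eqref{eq:deficit}.

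\textbf{The relative entropy}: the conditional relative entropy of the seed of block $i$ is
\[
q_i\ln\frac{q_i|F_i|}{\beta f_ig_i}+(1-q_i)\ln\frac{1-q_i}{1-\beta a_i}\le q_i\ln\frac n{\alpha_if_i}+2\beta a_i,
\]
where terms with a zero coefficient vanish. We used $q_i\le\beta g_i/\alpha_i$, $|F_i|\le n$ and $\beta a_i\le1/2$.

Suppose $q_i>0$. Then block $i$ contains a negative, so blocks $1,\dots,i$ contain at most $k-\rho_i-1$ positives. Also $r<\delta_i/\alpha_i\le f_i/\alpha_i$. Therefore
\[
f_i\ge(k-r)-(k-\rho_i-1)>2^{-i}k-f_i/\alpha_i,
\]
which gives $f_i\ge\alpha_i2^{-i-1}k$. It follows that
\[
\ln\frac n{\alpha_if_i}\le\ln\frac{2n}k+(2m+3i)\ln2\le4(m+i)\Lambda.
\]
The conditional law of the seed of block $i$ depends only on earlier seeds of blocks $1,\dots,i$. So the chain rule applies to the marginal $Q_{\le i}$ and yields
\[
\KL(Q_{\le i}\|\Pi_{\le i})\le\sum_{i'\le i}\E_Q\sum_t\big(4(m+i')\Lambda\,q_{t,i'}+2\beta a_{t,i'}\big).
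\]
Together with \eqref{eq:q}, this proves \eqref{eq:kl}.\qed

\subsection{Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}
The set of seeds for $T$ rounds is finite, so the minimizers $p_t$ exist. Every marginal $p_{t,\tau}$ has full support. Otherwise the derivative of $G_{t-1}$ at $p_t$ in the direction of $\Pi$ would be $-\infty$. Thus $G_{t-1}$ is differentiable at $p_t$, and for every $Q$,
\[
G_{t-1}(Q)=G_{t-1}(p_t)+\ip{\nabla G_{t-1}(p_t)}{Q-p_t}+\sum_\tau c_\tau\lambda_\tau\KL(Q_\tau\|p_{t,\tau}).
\]
The inner product is nonnegative because $p_t$ is a minimizer.

Fix a term and write $d=d_{t,\tau}$ and $\lambda=\lambda_\tau$. Recall that $d$ depends only on the seeds of $\tau$. The Gibbs variational inequality, and $e^{-x-x^2}\le1-x$ for $x\le1/2$, give
\[
\E_Q[d+d^2/\lambda]+\lambda\KL(Q_\tau\|p_{t,\tau})\ge-\lambda\ln\E_{p_t}e^{-d/\lambda-d^2/\lambda^2}\ge-\lambda\ln\big(1-\E_{p_t}d/\lambda\big)\ge\E_{p_t}d.
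\]
Multiplying by $c_\tau$ and summing shows that
\[
\min G_t\ge\min G_{t-1}+\sum_\tau c_\tau\E_{p_t}d_{t,\tau}.
\]
By \eqref{eq:decomp}, the last sum is the expected loss in round $t$. Since $\min G_0=0$, the lemma follows by telescoping.\qed

\subsection{Proof of Theorem~\ref{thm:simple}}
The models in a pool are leaves of a tree of depth at most $N$ and branching at most $n$. This gives the storage bound.

In each batch fix $k$ positives that realize the margin, and call them \emph{witnesses}. Call a model \emph{faithful} if each of its updates used a witness as $x^+$. Position $j$ has at least $k-j+1$ witnesses available, and at most $n-k$ other positives. So the witnesses form at least a fraction $\varrho_j=(k-j+1)/(n-j+1)$ of its available positives.

A faithful model that errs has depth below $N$, since otherwise one more update with a witness would contradict Lemma~\ref{lem:nov}. Its faithful children therefore inherit at least a fraction $\varrho_j/2$ of its weight. So the sum of $\text{weight}\cdot(2/\varrho_j)^{\text{depth}}$ over the faithful models in pool $j$ never decreases. This sum starts at $1$, so the pool always has total weight at least $(\varrho_j/2)^N$.

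Let $\psi_{t,j}$ be the probability that position $j$ errs in round $t$, given all earlier draws. It equals the fraction of the pool's weight that proposes a negative. The round multiplies the pool's weight by at most $1-\psi_{t,j}/2$. Hence $\sum_t\psi_{t,j}\le2N\ln(2/\varrho_j)$. Take expectations, sum over $j$, and use $\prod_j\varrho_j^{-1}=\binom nk$.\qed

\section{Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:lower}}
Both constructions have $D=\lfloor R^2/\gamma^2\rfloor\ge R^2/(2\gamma^2)$ phases. Each phase uses at most $2n/k$ new vectors of norm $R$, and all vectors are mutually orthogonal. Every batch in a phase contains $k$ copies of each of its vectors, padded with negatives at the origin.

In each phase, the copies of one \emph{special} vector will be positive throughout. Let $w^*$ be the normalized sum of the $D$ special vectors. It gives these vectors score $R/\sqrt D\ge\gamma$ and all other points score $0$. So the stream has weak $(k,\gamma)$-margin.

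\textbf{Randomized learners}: let $m=1+\lfloor\log_2(n/k)\rfloor$, so that $m\ge\max\{1,\log_2(n/k)\}\ge\Lambda/2$. A phase has $m$ rounds and $2^m$ vectors indexed by $\{0,1\}^m$. The special index $\sigma$ is uniform and independent across phases. In round $i$ of the phase, the positives are the copies of the vectors whose index agrees with $\sigma$ in bit $i$. There are $2^{m-1}k\in[k,n]$ of them.

Given the past, the bit $\sigma_i$ is uniform, so each selected point is negative with probability at least $1/2$. The expected number of mistakes is at least $Dmk/2\ge k\Lambda R^2/(8\gamma^2)$. Some fixed choice of the special indices attains this.

\textbf{Deterministic learners}: let $m=\lfloor n/k\rfloor$. A phase has $m$ rounds and $m+1$ vectors, all initially alive. In each round, look at one selected point. If it is a copy of a living vector, kill that vector, and otherwise kill any living vector. The positives are the copies of the vectors still alive, so their number lies in $[k,n]$. Each round has at least one mistake, and the last survivor is special. Since the learner is deterministic, the stream can be fixed in advance.\qed

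\subsection{Proof of Claim~\ref{clm:hard}}
Let $\varphi$ be a DNF formula with $m$ terms on $\{\pm1\}^d$. For a term with $c$ literals, consider the sum of the $\pm1$ values of its literals minus $c-1$. This equals $1$ if the term is satisfied and is at most $-1$ otherwise. For term $i$ and input $\zeta$, write this affine function as $\ip{w_i}{(\zeta,1)}$.

Encode $\zeta$ as a batch of $m+1$ points in $(\mathbb R^{d+1})^m$. For $i\le m$, point $i$ has $(\zeta,1)$ in component $i$ and zeros elsewhere, and has label $\varphi(\zeta)$. The last point is the origin, with label $1-\varphi(\zeta)$.

Under $w=(w_1,\dots,w_m)$, some positive outscores all negatives by at least $1$. This is a satisfied term if $\varphi(\zeta)=1$, and the origin otherwise. So the stream has weak $(1,\gamma)$-margin with $R/\gamma=\|w\|\sqrt{d+1}$, which is polynomial in $m$ and $d$.

Predict $\varphi(\zeta)=0$ exactly when the learner selects the origin. The prediction is wrong exactly when the selected point is negative. This is a polynomial time online learner for DNF formulas with polynomially many expected mistakes, and online-to-batch conversion \cite{Lit} makes it a PAC learner.\qed

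\end{document}
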